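\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\nrm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Distance over speed: a short proof of the corrected inter-update time bound for event-triggered nonlinear model predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimum inter-update time theorem of Faqir and Kerrigan for event-triggered predictive control with inexact predictions. The setting is a Lipschitz plant with bounded disturbance and measurement noise, a prediction certified by mesh refinement, and a threshold exceeding the certified error plus twice the noise bound. We give a one-paragraph proof, in which the bound is the distance that an envelope of the prediction error must travel, divided by its greatest speed. With constants measured in the triggering norm, the proof covers every diagonally weighted $p$-norm. The formula in the original preprint needs two corrections: its noise term has the wrong sign, and its conversion between norms fails for some weights. We determine exactly which weights make the sign-corrected formula valid, and our argument proves it for all of them. They include every weight whose diagonal entries are at least one.
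\end{abstract}

\section{Introduction}

An event-triggered controller is only useful if its events are separated in time. A positive lower bound on the inter-update time (IUT) is therefore a standard part of any design. It is usually found by asking how long an error signal needs to grow from its reset value to a threshold \cite{tabuada}. Such a bound cannot be taken for granted. The work \cite{borgers} shows that arbitrarily small disturbances or noise destroy it for several common triggering rules. In \cite{scheres} it is recovered for bounded noise, without differentiating the noise, by using a fixed threshold and distinguishing the measured error from the noise-free one.

In nonlinear model predictive control (NMPC) the natural error signal is the gap between the predicted and measured states. When the prediction solves the nominal dynamics exactly, an IUT bound follows from the Gronwall--Bellman inequality, as in \cite{hashimoto}. Predictions computed by direct collocation are not exact, however. Extending \cite{faqir2020}, Faqir and Kerrigan \cite[Theorem~1]{faqir} show how the tolerances of a mesh refinement scheme lead to an explicit minimum IUT. Their proof differentiates the measured error, rescales and estimates it one state at a time, reassembles the estimates in a weighted norm, and solves an inequality for the time. We know of no other proof. Our comparisons are with the 2021 preprint; we have not seen the text of \cite{faqir2020} or of the later journal version.

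We instead follow a single continuous envelope of the noise-free error. The numerator of the IUT bound is the distance which this envelope must climb before an event, and the denominator bounds its speed on the way. No auxiliary lemma or external result is needed. The count of mesh segments is taken from \cite{faqir}. Working with a noise-free error has a precedent in \cite{scheres}, and majorizing the error of an approximate solution through its defect is classical \cite[Sec.~I.10]{hairer}.

The formula printed in \cite{faqir} is not a valid bound as it stands. Its noise term must be subtracted rather than added, and its constants are correct only for certain weighting matrices. We prove a bound for all weights, with constants measured in the triggering norm. We also prove the sign-corrected formula of \cite{faqir} for every weight for which it is true.

Section~\ref{sec:prelim} collects the assumptions. Section~\ref{sec:IUT} contains the theorem and its complete proof. The remaining sections concern the two corrections: Section~\ref{sec:weights} identifies the admissible weights, and Section~\ref{sec:example} settles the sign with a scalar example.

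\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{faqir}. The plant and its measurement are
\begin{equation}\label{eq:plant}
\dot x(t)=f(t,x(t),u(t))+v(t),\qquad y(t)=x(t)+\theta(t),
\end{equation}
where $x(t)\in\mathbb{R}^n$ is absolutely continuous and the differential equation holds almost everywhere (a.e.). The measurable disturbance $v$ and the noise $\theta$ obey $\nrm{v(t)}\le\hat v$ and $\nrm{\theta(t)}\le\hat\theta$. The function $f$ is Lipschitz in $x$ with constant $L_x$, uniformly in $t$ and $u$. Boundedness of $f$, also assumed in \cite{faqir}, is not needed, although our counterexamples satisfy it.

Fix $p\in[1,\infty)$ and $M=\operatorname{diag}(M_1,\dots,M_n)$ with all $M_i>0$, and let
\[
\nrm{z}_M:=\Big(\sum_{i=1}^n M_i|z_i|^p\Big)^{1/p}.
\]
We take $\nrm{\cdot}$ to be the unweighted $p$-norm, so the induced norm of $M$ is $\nrm{M}=\max_i M_i$. Absolute values of vectors and inequalities between vectors are componentwise. Both norms are monotone: if $|z|\le|z'|$, then the norm of $z$ is at most that of $z'$.

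\subsection{Event-Triggered Predictive Control}

As in the proof in \cite{faqir}, we study one update at a time and place it at $t=0$. The controller approximately solves an optimal control problem on $[0,T_{\mathrm{op}}]$. It obtains an input $u$, which is applied to the plant, and a continuous, piecewise polynomial prediction $\tilde x$ with $\tilde x(0)=y(0)$. An \emph{event} is a time $t\in[0,T_{\mathrm{op}}]$ at which
\begin{equation}\label{eq:event}
\nrm{\delta(t)}_M\ge\Delta,\qquad \delta:=\tilde x-y.
\end{equation}
The IUT $\tau^u$ is the infimum of these times, with $\inf\emptyset=\infty$. If an update is also forced when the horizon expires, the time between updates is $\min\{\tau^u,T_{\mathrm{op}}\}$.

\subsection{Direct Collocation \& Mesh Refinement}

A mesh divides the horizon into consecutive segments $T_k$. The longest has length $h$ and, by quasi-uniformity, each has length at least $\sigma h$, where $\sigma>0$. Collocation makes the residual
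\[
\varepsilon(t):=\dot{\tilde x}(t)-f(t,\tilde x(t),u(t))
\]
vanish at finitely many points. Refinement on the relative local error guarantees, for every segment $k$ and state $i$,
\[
\frac{1}{w_i+1}\int_{T_k}|\varepsilon_i(t)|\,\mathrm{d}t\le\hat\epsilon_i .
\]
Here $w_i$ is the largest value of $|\tilde x_i|$ and $|\dot{\tilde x}_i|$ at the mesh points, and a bound $w_i\le\hat w_i$ is assumed. Put
\[
\xi_i:=(\hat w_i+1)\hat\epsilon_i,\qquad a:=\nrm{\xi}_M=\nrm{(\hat w+1)\hat\epsilon}_M .
\]
The only accuracy information that we use is then
\begin{equation}\label{eq:cert}
\int_{T_k}|\varepsilon(t)|\,\mathrm{d}t\le\xi\quad\text{for every }k.
\end{equation}

\section{Minimum IUT}\label{sec:IUT}

Since events are defined by $\nrm{\cdot}_M$, we measure the plant in the same norm. Let $\theta_M$, $v_M$ and $L_M$ be any constants for which
\begin{equation}\label{eq:const}
\begin{gathered}
\nrm{\theta(t)}_M\le\theta_M,\qquad \nrm{v(t)}_M\le v_M,\\
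\nrm{f(t,x_1,u)-f(t,x_2,u)}_M\le L_M\nrm{x_1-x_2}_M
\end{gathered}
\end{equation}
hold for all arguments. This is not a further assumption. Because $\nrm{z}_M/\nrm{z}$ lies between $(\min_iM_i)^{1/p}$ and $\nrm{M}^{1/p}$, one may always take
\begin{equation}\label{eq:always}
\theta_M=\nrm{M}^{1/p}\hat\theta,\quad v_M=\nrm{M}^{1/p}\hat v,\quad L_M=\kappa L_x,
\end{equation}
where $\kappa:=(\nrm{M}/\min_iM_i)^{1/p}$. Below, a positive number divided by zero is read as $\infty$.

\begin{theorem}[Minimum IUT]\label{th:main}
In the setting of Section~\ref{sec:prelim}, with constants as in \eqref{eq:const}, every threshold $\Delta>a+2\theta_M$ gives
\begin{equation}\label{eq:main}
\tau^u\ \ge\ \frac{\Delta-a-2\theta_M}{\frac{a}{\sigma h}+L_M(\Delta-\theta_M)+v_M}\ >\ 0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $e:=\tilde x-x$ and $g:=f(t,\tilde x,u)-f(t,x,u)$, so that $e(0)=\theta(0)$ and $\dot e=\varepsilon+g-v$. At most $1+t/(\sigma h)$ segments meet $(0,t)$, since all but the last of them lie inside it. Hence, by \eqref{eq:cert},
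\begin{equation}\label{eq:env}
|e(t)|\le E(t):=|\theta(0)|+\xi+\int_0^t\!\Big(\frac{\xi}{\sigma h}+|g|+|v|\Big)\mathrm{d}s .
\end{equation}
The absolutely continuous function $r:=\nrm{E}_M$ thus dominates $\nrm{e}_M$, and so
\begin{equation}\label{eq:speed}
\dot r\le\nrm{\dot E}_M\le\frac{a}{\sigma h}+L_Mr+v_M\quad\text{a.e.}
\end{equation}
Now $r(0)\le a+\theta_M$, whereas at an event $r\ge\nrm{e}_M=\nrm{\delta+\theta}_M\ge\Delta-\theta_M$. To reach the level $\Delta-\theta_M$, the function $r$ must climb at least the numerator of \eqref{eq:main}. Until it first does so, its speed is at most the denominator, by \eqref{eq:speed}. The time taken is at least their ratio.
\end{proof}

The bound does not depend on the state or the input. It therefore holds uniformly over all updates that share the same $\xi$ and the same lower bound $\sigma h$ on the segment lengths.

The derivation in \cite{faqir} converts the three plant constants to the weighted norm by multiplying each by $\nrm{M}$. The same choice here gives \cite[Theorem~1]{faqir}, with its sign corrected.

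\begin{corollary}\label{cor:FK}
Suppose that \eqref{eq:const} holds with $\theta_M=\nrm{M}\hat\theta$, $v_M=\nrm{M}\hat v$ and $L_M=\nrm{M}L_x$, as it does whenever all $M_i\ge1$. If $\Delta>a+2\nrm{M}\hat\theta$, then
\begin{equation}\label{eq:FK}
\tau^u\ge\underline{\tau}_u:=
\frac{\Delta-\nrm{(\hat w+1)\hat\epsilon}_M-2\nrm{M}\hat\theta}
{\frac{\nrm{(\hat w+1)\hat\epsilon}_M}{\sigma h}+\nrm{M}(L_x\Delta+\hat v)}>0 .
\end{equation}
\end{corollary}

\begin{proof}
Enlarge $\Delta-\theta_M$ to $\Delta$ in the denominator of \eqref{eq:main}. If all $M_i\ge1$, then $\kappa\le\nrm{M}^{1/p}\le\nrm{M}$, so the stated constants are at least those in \eqref{eq:always}.
\end{proof}

For refinement on the absolute local error with tolerances $\hat\eta$, condition \eqref{eq:cert} holds with $\xi=\hat\eta$. Thus \cite[Corollary~1]{faqir} follows as well, with the same corrections.

The envelope also avoids two steps in \cite{faqir} that do not follow from the hypotheses. There, the Lipschitz inequality is applied to each state separately, and its argument $\tilde x-x$ is replaced by $\tilde x-y$. Repairing the second step with the estimate $\nrm{\tilde x-x}_M\le\Delta+\theta_M$ puts $\Delta+\theta_M$ in the denominator, which is too weak to give \eqref{eq:FK}. Stopping at the level $\Delta-\theta_M$ gives a bound at least as strong as \eqref{eq:FK}, and asks for no regularity of the noise.

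\section{Admissible weights}\label{sec:weights}

No condition on $M$ is stated in \cite[Theorem~1]{faqir}, but one is needed. For given $n$ and $p$, call $M$ \emph{admissible} if \eqref{eq:FK} holds for every plant and update as in Section~\ref{sec:prelim} and every $\Delta>a+2\nrm{M}\hat\theta$. We show that the envelope argument reaches all admissible weights.

As in the theory of logarithmic norms \cite{soderlind}, consider the one-sided derivative
\[
D(z;b):=\lim_{s\downarrow0}\frac{\nrm{z+sb}_M-\nrm{z}_M}{s}.
\]
By convexity the limit exists, and
\begin{equation}\label{eq:convex}
\nrm{z+sb}_M\ge\nrm{z}_M+sD(z;b)\quad\text{for }s\ge0 .
\end{equation}
Define
\[
\mu:=\sup\{D(z;b)\mid z,b\ge0,\ \nrm{z}_M=1,\ \nrm{b}\le\nrm{z}\}.
\]
The choice $b=z$ shows that $\mu\ge1$, and $D(z;b)\le\nrm{b}_M$ shows that $\mu\le\kappa$.

\begin{theorem}[Admissible weights]\label{th:weights}
A positive diagonal weight $M$ is admissible if and only if $\mu\le\nrm{M}$.
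\end{theorem}

\begin{proof}
Suppose $\mu\le\nrm{M}$. Then $\nrm{M}\ge1$, so by \eqref{eq:always} we may take $\theta_M=\nrm{M}\hat\theta$ and $v_M=\nrm{M}\hat v$. In the proof of Theorem~\ref{th:main} we have $\nrm{g}\le L_x\nrm{e}\le L_x\nrm{E}$. Scaling gives $D(E;|g|)\le\mu L_xr$; this is trivial when $L_xr=0$, since then $g=0$. By the triangle inequality,
\[
\dot r=D(E;\dot E)\le\frac{a}{\sigma h}+\nrm{M}L_xr+v_M\quad\text{a.e.}
\]
This replaces \eqref{eq:speed}, the only place where the Lipschitz bound was used. Hence \eqref{eq:main} holds with $L_M=\nrm{M}L_x$, and \eqref{eq:FK} follows.

Conversely, suppose $\mu>\nrm{M}$. Take $z,b$ as in the definition of $\mu$ with $\nu:=D(z;b)>\nrm{M}$. Choose $\Delta\in(1,2)$ and $h>0$ with $1/h+\nrm{M}\Delta<\nu$, and then $\rho>0$ so small that
\begin{equation}\label{eq:early}
t_1:=\rho+\frac{\Delta-1}{\nu}<\frac{\Delta-1}{1/h+\nrm{M}\Delta}.
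\end{equation}
Note that $t_1<h$. Use the horizon $T_{\mathrm{op}}=h$ and a single mesh segment, so $\sigma=1$. Let $\phi\ge0$ be continuous, of integral one, supported in $(0,\rho)$ and zero at the collocation points. Set $\hat v=\hat\theta=0$, $x(0)=0$ and
\[
f(t,x,u):=\phi(t)z+\min\{1,\nrm{x}/\nrm{z}\}\,b ,
\]
which is bounded and Lipschitz with $L_x=1$.

The pair $\tilde x\equiv0$, $u\equiv0$ satisfies the collocation equations and minimizes any nonnegative quadratic form used as the cost. Its residual is $-\phi z$, so it meets the refinement test with $w=\hat w=0$ and $\hat\epsilon=z$. Thus $a=1$, and $\underline{\tau}_u$ is the right-hand side of \eqref{eq:early}.

The plant satisfies $\dot x\ge\phi z$. For $t\ge\rho$ we therefore have $x(t)\ge z$, and hence $\dot x(t)=b$. By monotonicity and \eqref{eq:convex},
\[
\nrm{\delta(t_1)}_M\ge\nrm{z+(t_1-\rho)b}_M\ge1+\nu(t_1-\rho)=\Delta .
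\]
So $\tau^u\le t_1<\underline{\tau}_u$, and $M$ is not admissible.
\end{proof}

If $M$ is a multiple of the identity, then $\mu=1$. If $p=1$, then $D(z;b)=\sum_iM_ib_i$ for $z,b\ge0$, and $\mu=\kappa$. In both cases $M$ is admissible exactly when all $M_i\ge1$. For an inadmissible weight, Theorem~\ref{th:main} still applies with the constants \eqref{eq:always}.

\section{Example: Scalar integrator}\label{sec:example}

The numerator printed in \cite[Theorem~1]{faqir} contains $+2\nrm{M}\hat\theta$ where \eqref{eq:FK} has $-2\nrm{M}\hat\theta$. This is evidently a misprint, since the threshold condition there, and the special case displayed after the proof, agree with the minus sign. The following example confirms that the plus sign is untenable.

Let $n=1$, $M=1$, $f\equiv0$, $L_x=0$, $\hat v=\hat\theta=1$, $\Delta=3$ and $T_{\mathrm{op}}>1$. Take
\[
x(0)=1,\qquad \theta(t)=-\cos\pi t,
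\]
with $v=1$ on $[0,1]$ and $v=0$ afterwards. Since $y(0)=0$, the prediction is $\tilde x\equiv0$. It has no residual, so it meets any tolerance on any mesh. On $[0,1]$ the error $|\delta(t)|=1+t-\cos\pi t$ increases strictly from $0$ to $3$, and so $\tau^u=1$.

As $\hat\epsilon\to0$ on a fixed mesh, the printed formula tends to $5$, and so overestimates the IUT for all small tolerances. The bounds \eqref{eq:main} and \eqref{eq:FK} both tend to the true value $1$.

\section{Conclusions}

A mesh refinement certificate affects the prediction error no more than an initial offset $\xi$ together with a constant drift $\xi/(\sigma h)$. For a Lipschitz plant with bounded disturbance and noise, and a threshold $\Delta>a+2\theta_M$, the IUT bound is then a distance divided by a speed. This argument yields a guarantee in every diagonally weighted $p$-norm, and it gives the sign-corrected formula of Faqir and Kerrigan for precisely those weights that permit it.

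\end{document}
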